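# Worst-Case Energy-Deadline Limits of Nonconvex Federated Learning With Application Co-Execution

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile device can train a federated model at a discount while a foreground application is running, or at full price in a standalone run. We ask how many standalone runs a given accuracy and deadline require. We consider $n$ devices with $L$-smooth nonconvex losses and exact local gradients, in the worst case over the data and the dimension. Let $N=L\Delta/\varepsilon^2$, where $\Delta$ is the initial suboptimality and $\varepsilon$ is the target gradient norm. We first study daily usage: every user opens an application each day, but a constant fraction of the users is habitually away in each of a constant number of daily periods. For a deadline of $R\le cN$ days with enough training slots, the minimum expected number of standalone runs is $\Theta(\min\{N^2/R,\sqrt n\,N\})$. The lower bound covers every randomized scheduler and optimizer, even with knowledge of all future applications, and an online scheduler attains it. Deterministic methods need $\Theta(nN)$. For arbitrary usage, we compare against offline plans that fix the number of standalone runs in each slot in advance. Given the budget $B$ of any successful plan, an online threshold rule meets the same deadline with expected gradient norm $O(\varepsilon\sqrt{\log n})$ and $n+O((B+N/n)\log n)$ expected standalone runs.**

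***Index Terms*—Asynchronous federated learning, application co-execution, energy-efficiency, lower bounds, online scheduling.**

## I. Introduction

Training neural networks consumes a growing amount of energy, and *Federated Learning* (FL) [2] moves this cost onto battery-powered phones. Wang and Wu [1] observed that the cost depends on timing. When a foreground application has already activated the shared hardware, background training adds less power than it would on an idle phone. They proposed to delay training for such opportunities, and gave an offline knapsack baseline and an online Lyapunov scheduler.

Their analysis provides two guarantees. The first is an $[O(1/V),O(V)]$ trade-off between power and queue backlog, for a control knob $V$. The second is a convergence rate, which assumes that every update is an unbiased estimate of the global gradient. With non-IID data this assumption can fail, because the users who are active at a given hour need not represent those who are away. Neither guarantee says how much energy is *necessary* to reach an accuracy by a deadline, so it is unclear how much a better design could save.

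This question raises three challenges. 1) A lower bound must cover every optimizer as well as every scheduler, since caching and variance reduction change the cost of staleness. 2) It must separate discounted runs from full-price runs, whereas the usual oracle bounds count all queries alike. 3) An online scheduler must decide whether to wait for absent users without knowing when they will return.

We address these challenges for smooth nonconvex losses with exact local gradients and no restriction on the dimension. With $N=L\Delta/\varepsilon^2$, our contributions are as follows.

1) For daily usage (Definition 2) and a deadline of $R\le cN$ days, we prove that every algorithm needs $\Omega(\min\{N^2/R,\sqrt nN\})$ standalone runs in the worst case. Deterministic algorithms need $\Omega(nN)$, the same order as gradient descent without any co-execution (Theorem 1).
2) We give an online scheduler that matches the randomized bound up to constants when the horizon has enough slots (Theorem 3). Thus, for $N/\sqrt n\le R\le cN$, *the optimal standalone energy is inversely proportional to the deadline*. We also obtain the optimal total energy (Corollary 1).
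3) For every application trace, we derive a dynamic programming lower bound on planned offline algorithms (Definition 3, Theorem 2). A threshold rule on the lags is competitive with all of them, up to logarithmic factors in accuracy and standalone runs and a small additive term (Theorem 4).

## II. Background

### A. Energy Optimization

Co-execution for FL was introduced in [3] and extended in [1], using the framework of [4]. Lyapunov control of participation costs is also studied in [5], and [6] optimizes the energy and latency of asynchronous SGD through a queueing model. These works tune a given training method. Our lower bounds range over all first-order methods.

Two recent papers assign different prices to different forms of access. Jiang, Rodomanov and Stich [7] price arbitrary and random client selection and design algorithms for this model. One of their bounds contains the geometric mean of the two prices, a balance that also underlies our pacing rule. Jin et al. [8] improve the trade-off between full-batch and sample queries for convex finite sums, in a model where a sampled component can be reused for free. In our model every run is charged.

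### B. Federated Learning

Recursive gradient estimators [9], [10], [11] find an $\varepsilon$-stationary point with $O(n+\sqrt nN)$ component gradients. Peng, Tang and Jia [12] recently proved that this is optimal for individually smooth components. Their bound does not limit standalone runs, since all the required queries might be co-executed.

Unavailable clients are handled by cached gradients in [13] and by amplified updates in [14]. Eichner et al. [15] proved that day-night availability limits the progress of any method on convex problems. Tyurin [16] obtained tight time bounds for stochastic optimization under arbitrary worker speeds. In these models an unavailable client cannot be woken at a price. Our results connect the case in which it cannot be woken at all with the case in which all queries cost the same.

We borrow several ideas. Gated chains with random directions come from [17], and alternating a chain between groups of clients comes from [15], [18]. The trade between the number of stages and the cost of each stage is that of [12]. The resisting argument for deterministic methods follows [18], [19], and our estimator combines those of [9], [10], [13]. The new ingredients are stages of unequal size placed on the absent devices, the resulting offline bound, and an online rule whose waiting periods certify that bound.

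## III. Motivation

The following observations are informal and are not used in the proofs.

**Observation 1. (Two Prices):** The marginal cost of co-execution can be far below that of standalone training.

*Explanation:* In Tables II and III of [1], standalone training on a Pixel 2 adds about 0.66 W to the idle power. Co-execution adds between 0.02 W and 0.60 W to the power of the application. We therefore count the two kinds of runs separately.

**Observation 2. (Cost of Absence):** Taking $s$ steps while half of the users are away should cost about $s^2$ standalone runs.

*Explanation:* A step of length $\varepsilon/L$ changes each local gradient by at most $\varepsilon$. If $b$ absent devices are sampled at each step, the variance of the tracked gradient grows by about $\varepsilon^2/b$ per step. An error of order $\varepsilon$ then calls for $b\approx s$. Finishing $N$ steps in $R$ days requires $s\approx N/R$, for a total of $N^2/R$ runs. Section V shows that no other method has a better order.

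## IV. System Model

An *instance* consists of losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients. Their average $f$ satisfies $f(0)-\inf f\le\Delta$. The dimension $d$ is arbitrary, and the losses need not be similar.

Time is divided into slots $1,\dots,T$, each as long as one training run. The *trace* $A_1,\dots,A_T$ lists the devices that have a foreground application in each slot. At the start of a slot, the server selects devices and sends them arbitrary messages. Each selected device makes one *run*. It evaluates $f_i$ and $\nabla f_i$ at adaptively chosen points, and reports the results at the end of the slot. The total number of evaluations is bounded by some finite number independent of $d$. This model includes stale updates and local training.

A run of device $i$ in slot $t$ is *co-executed* if $i\in A_t$, and *standalone* otherwise. The marginal energies are $e_c$ and $e_b$ respectively, with $0\le e_c\le e_b$. An offline algorithm knows the whole trace. An online algorithm learns $A_t$ at the start of slot $t$.

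**Definition 1. (Accuracy):** An algorithm is *$\varepsilon$-accurate* on a trace if, on every instance, its output $\hat\theta$ after slot $T$ satisfies $\mathbb E\|\nabla f(\hat\theta)\|\le\varepsilon$. We write $E^*$ for the infimum, over such algorithms, of the worst-case expected energy.

**Definition 2. (Daily Trace):** The horizon consists of $R$ days of $S$ slots, and every day is cut in the same way into $J$ periods. The trace is *daily* with parameter $\alpha>0$ if:

(i) every device has an application in at least one slot of every day;

(ii) for each $\gamma\le J$, there is a set $U^\gamma$ of at least $\alpha n$ devices with no application in period $\gamma$ of any day, except possibly in the last slot of that period.

For example, (ii) holds with $J=6$ if, in each four-hour period, a fixed fraction $\alpha$ of the users is asleep.

**Definition 3. (Planned Algorithm):** An algorithm is *planned* with budget $B$ if it always makes at most $b_t$ standalone runs in slot $t$, where $\sum_tb_t=B$. The numbers $b_t$ are fixed in advance from the trace and $n,L,\Delta,\varepsilon$. The choice of devices, the query points and all co-executed runs may be adaptive and random.

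TABLE I. LIST OF IMPORTANT NOTATIONS

| Notation | Definition |
|---|---|
| $N$ | $L\Delta/\varepsilon^2$ |
| $T,R,S,J$ | Slots, days, slots per day, periods per day |
| $e_c,e_b$ | Energy of a co-executed run and of a standalone run |
| $V,\Phi(V)$ | Control knob and offline value of the trace |
| $K,r$ | Number and length of model steps |
| $\ell_i,Q(D)$ | Lag of device $i$, number of devices with lag at least $D$ |

## V. Offline Scheduling Baseline

This section bounds what can be achieved when the trace is known. We first turn accuracy into a necessary condition on the schedule alone, and then apply it to daily and arbitrary traces.

### A. A Necessary Condition on the Schedule

**Definition 4. (Barrier):** A *barrier* is a pair $(U,m)$, where $U$ is a set of devices and $m$ is an integer with $8\le m\le|U|$. Its *weight* is $w=n\sqrt m/|U|$. An execution *passes* the sequence $(U_1,m_1),\dots,(U_M,m_M)$ if there are slots $0=t_0<t_1<\dots<t_M\le T$ such that, for each $j$, at least $m_j/8$ distinct devices of $U_j$ run in the window $(t_{j-1},t_j]$.

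**Lemma 1:** There is an absolute constant $C_0\ge1$ with the following property. If a sequence of barriers has total weight at most $N/C_0$, then every $\varepsilon$-accurate algorithm has an instance on which it passes the sequence with probability at least $1/2$.

*Proof:* **Step 1: Construction.** Fix smooth nondecreasing functions $\psi$ and $h$ such that:

- $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$;
- $h(y)=y$ on $[-1,1]$, $|h|\le2$, and $h'=0$ outside $[-3,3]$.

Let $\omega(y)=\int_0^{-y}\psi(s)\,ds$. Then $\omega\ge0$, $\omega'\le0$, $\omega=0$ on $[-1/2,\infty)$, and $\omega'=-1$ on $(-\infty,-1]$.

Put $\bar w_j=\max_{l\ge j}2^{j-l}w_l$. These numbers satisfy

$$\bar w_j\ge w_j\ge\sqrt{m_j},\qquad \bar w_j\le2\bar w_{j-1},\qquad \sum_j\bar w_j\le2\sum_jw_j. \tag{1}$$

Choose disjoint subsets $U_{j,1},\dots,U_{j,m_j}$ of $U_j$, each of size $\lfloor|U_j|/m_j\rfloor$. Set $\beta_{i,j,a}=n/|U_{j,a}|$ if $i\in U_{j,a}$, and $\beta_{i,j,a}=0$ otherwise. The average of $\beta_{i,j,a}$ over $i$ is $1$.

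Block $j$ of the variable $z$ has coordinates $z_{j,a}$ for $a\le m_j$. Write $y_{j,a}=\sqrt{m_j}\,z_{j,a}/\bar w_j$, put $G_0=1$, and define

$$G_j=\psi\Big(\frac2{m_j}\sum_a\psi(y_{j,a})\Big),$$

$$H_{i,j}=\frac{\bar w_j}{m_j}\sum_a\Big[2+h(y_{j,a})+(\beta_{i,j,a}-1)\sqrt{m_j}\,h\Big(\frac{y_{j,a}}{\sqrt{m_j}}\Big)\Big],$$

$$F_i(z)=\sum_{j=1}^M\Big[\frac{\bar w_j}{m_j}\sum_a\omega(y_{j,a})-G_{j-1}H_{i,j}\Big]. \tag{2}$$

The average of the $F_i$ is

$$F(z)=\sum_{j=1}^M\frac{\bar w_j}{m_j}\sum_a\big[\omega(y_{j,a})-G_{j-1}(2+h(y_{j,a}))\big]. \tag{3}$$

In particular, $F(0)\le0$ and $F\ge-4\sum_j\bar w_j$.

**Step 2: Smoothness and gradient size.** All constants in this step are absolute. The chain rule gives $\|\nabla G_j\|=O(1/\bar w_j)$ and $\|\nabla^2G_j\|=O(1/\bar w_j^2)$. The $\omega$-term of block $j$ has Hessian norm $O(1/\bar w_j)$. The part of $H_{i,j}$ that does not involve $\beta-1$ has value $O(\bar w_j)$, gradient norm $O(1)$ and Hessian norm $O(1/\bar w_j)$.

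The remaining part is a combination of the functions $h(z_{j,a}/\bar w_j)$. The absolute values of its coefficients sum to

$$\frac{\bar w_j}{\sqrt{m_j}}\sum_a|\beta_{i,j,a}-1|\le\frac{\bar w_j}{\sqrt{m_j}}\cdot\frac{3nm_j}{|U_j|}\le3\bar w_j^2 .$$

Hence $|H_{i,j}|=O(\bar w_j^2)$, $\|\nabla H_{i,j}\|=O(\bar w_j)$ and $\|\nabla^2H_{i,j}\|=O(1)$. Since $\bar w_j\le2\bar w_{j-1}$, each summand of (2) has Hessian norm $O(1)$. Summands of the same parity involve disjoint blocks, so $\|\nabla^2F_i\|=O(1)$.

Now suppose $G_M(z)<1$, and take the least $j$ with $G_j<1$. Then $G_{j-1}=1$, and more than $m_j/2$ coordinates of block $j$ have $y_{j,a}<1$. Every term of (3) is nonincreasing in every coordinate. For each of these coordinates we therefore have

$$\frac{\partial F}{\partial z_{j,a}}\le\frac{\omega'(y_{j,a})-h'(y_{j,a})}{\sqrt{m_j}}\le-\frac1{\sqrt{m_j}}.$$

The unit vector $u$ with equal positive entries on these coordinates satisfies

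$$\langle u,\nabla F(z)\rangle\le-1/\sqrt2,\qquad\langle u,z\rangle\le\bar w_j. \tag{4}$$

**Step 3: Embedding.** Give each coordinate $(j,a)$ its own orthogonal copy of $\mathbb R^{d_0}$, and draw independent uniform unit vectors $v_{j,a}$ in these copies. Let $z_{j,a}(\theta)=\langle v_{j,a},\theta\rangle$. For a radius $\rho\ge1$, define

$$\tilde f_i(\theta)=\Big(1-\psi\Big(\frac{\|\theta\|}{2\rho}\Big)\Big)F_i(z(\theta))+\frac{\|\theta\|^2}{2\sqrt\rho},$$

and let $\tilde f$ be the average.

The cutoff factor is $1$ for $\|\theta\|\le\rho$ and $0$ for $\|\theta\|\ge2\rho$. Its first two derivatives are $O(1/\rho)$ and $O(1/\rho^2)$. Each $F_i$ is Lipschitz, with a constant independent of $\rho$ and $d_0$. Consequently the gradient of the first term is bounded uniformly in $\rho$ and $d_0$. For sufficiently large $\rho$, independent of $d_0$, the following hold:

- Each $\tilde f_i$ is $C_1$-smooth, for an absolute constant $C_1\ge1$.
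- $\tilde f(0)-\inf\tilde f\le8\sum_jw_j$.
- $\|\nabla\tilde f(\theta)\|\ge2/3$ whenever $\|\theta\|\ge\rho$ or $G_M(z(\theta))<1$.

In the last statement, the quadratic term dominates when $\|\theta\|\ge\rho$. Otherwise (4) gives a directional derivative of at most $-1/\sqrt2+\bar w_j/\sqrt\rho$.

Set $f_i(\theta)=\mu\tilde f_i(\nu\theta)$ with $\nu=L/(6C_1\varepsilon)$ and $\mu=36C_1\varepsilon^2/L$. With $C_0=288C_1$ this is a valid instance, and the gradient bound $2/3$ becomes $4\varepsilon$. Below we describe query points in the scale of $\tilde f$.

**Step 4: Information.** We define a *reference execution* that keeps a set of disclosed coordinates, initially empty. At the start of a slot, let $j^*$ be the first barrier that is not yet open. A running device $i$ may *access* the disclosed coordinates, and also $(j^*,a)$ if $i\in U_{j^*,a}$. Its queries are answered with all inaccessible vectors $v_{j,a}$ replaced by zero.

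At the end of the slot, all accessed coordinates are disclosed. If at least $m_{j^*}/8$ coordinates of block $j^*$ are now disclosed, that barrier *opens* and its whole block is disclosed. At most one barrier opens per slot, and distinct coordinates require distinct devices. So if all barriers open, the execution passes the sequence.

Treat the output as a last query that may access only the disclosed coordinates. Call a query $\theta$ *good* if $\|\theta\|>2\rho$, or if $|y_{j,a}|<1/2$ for all inaccessible coordinates.

At a good query the reference answer equals the true answer. This is clear for $\|\theta\|>2\rho$. In the other case, the following hold in a neighborhood of $\theta$.

- Inaccessible coordinates contribute nothing through $\psi$ or $\omega$. They enter (2) only through the terms $-(\bar w_j/m_j)\,G_{j-1}\,\beta_{i,j,a}\,y_{j,a}$.
- In block $j^*$, inaccessible coordinates have $\beta_{i,j^*,a}=0$.
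- Fewer than $m_{j^*}/8+1\le m_{j^*}/4$ coordinates of block $j^*$ are accessible, and none in later blocks. Hence $G_j=0$ for all $j\ge j^*$.

Thus all these terms vanish, as claimed.

Fix a query index and a coordinate $(j,a)$. If the coordinate is inaccessible at that query, the query equals the point $\theta'$ produced by the reference execution with $v_{j,a}$ replaced by zero throughout. The point $\theta'$ is independent of $v_{j,a}$, and $|y_{j,a}|\le|z_{j,a}|$ by (1). By Markov's inequality, this coordinate makes the query bad with probability at most $16\rho^2/d_0$. For large $d_0$, a union bound shows that all queries are good with probability at least $3/4$. On this event the two executions coincide.

By accuracy, $\|\nabla f(\hat\theta)\|<4\varepsilon$ with probability at least $3/4$. With probability at least $1/2$ both events occur. Then all barriers must be open, since otherwise the output has $G_M=0$ or norm above $2\rho$. Averaging over the vectors $v_{j,a}$ gives a fixed instance with the stated property. □

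For $n\ge8$ and $N\ge C_0\sqrt n$, apply Lemma 1 to $\lfloor N/(C_0\sqrt n)\rfloor$ barriers, each consisting of all devices with $m=n$. On some instance,

$$\mathbb E[\text{all runs}]\ge\sqrt nN/(32C_0). \tag{5}$$

This recovers the bound of [12] in our model.

### B. Daily Usage

**Theorem 1:** Let the trace satisfy Definition 2(ii) with $\alpha n\ge16$. Put $N_0=\alpha N/(C_0J)$ and assume $N_0\ge12JR$.

(a) Every $\varepsilon$-accurate algorithm has an instance on which its expected number of standalone runs is at least

$$\frac{N_0}{64}\min\Big\{\frac{N_0}{3JR},\sqrt{\alpha n}\Big\}. \tag{6}$$

(b) Every deterministic $\varepsilon$-accurate algorithm has an instance on which it makes at least $\alpha nN_0/48$ standalone runs.

*Proof:* Shrink each $U^\gamma$ to size $k=\lceil\alpha n\rceil$. Call the last slot of a period a *break*. There are $JR$ breaks.

(a) Choose

$$m=\min\{k,\lfloor(N_0/(2JR))^2\rfloor\},\qquad M=\lfloor N_0/\sqrt m\rfloor.$$

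Then $m\ge8$ and $M\ge2JR$. Repeat the cycle $(U^1,m),\dots,(U^J,m)$ exactly $M$ times. The total weight is at most $MJ\sqrt m/\alpha\le N/C_0$, so Lemma 1 applies.

In an execution that passes this sequence, the cycles occupy disjoint time intervals. At most $JR$ of them contain a break. Any other cycle lies inside a single period, say of type $\gamma$, and its barrier $(U^\gamma,m)$ requires $m/8$ standalone runs. The execution therefore makes at least

$$(M-JR)\,m/8\ge Mm/16\ge N_0\sqrt m/32$$

standalone runs. This happens with probability at least $1/2$, and $\sqrt m\ge\min\{\sqrt{\alpha n},N_0/(3JR)\}$.

(b) Use $M=\lfloor JN_0/6\rfloor\ge2JR$ barriers with $m_j=8$ and $|U_j|=\lceil k/2\rceil$. Each has weight at most $6/\alpha$, so the total is at most $N/C_0$. We choose the sets during the reference execution of Lemma 1.

Suppose barrier $j-1$ opens in slot $t_{j-1}<T$, with $t_0=0$. Simulate the continuation in which no coordinate of block $j$ becomes accessible. Its answers do not depend on $U_j,U_{j+1},\dots$, so it is determined by the vectors of the earlier blocks. Let $t$ be the first subsequent slot that is a break, or that brings the number of standalone runs since $t_{j-1}$ above $k/2$.

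The slots strictly between $t_{j-1}$ and $t$ lie in one period, say of type $\gamma$. At most $k/2$ members of $U^\gamma$ run in them. Choose $U_j$ among the other members. The reference execution then agrees with the simulation up to and including the selection of devices in slot $t$, so $t_j\ge t$. Sets that are never reached are chosen arbitrarily.

Each $U_j$ depends only on the vectors of earlier blocks, so the independence argument of Step 4 is unchanged. Hence all barriers open on some instance. There, every window $(t_{j-1},t_j]$ contains a break or more than $k/2$ standalone runs. The total is at least $(M-JR)k/2\ge Mk/4\ge\alpha nN_0/48$. □

Part (b) covers gap-based rules of the kind used in [1]. Once the trace is fixed and each run sums the gradient over all local batches, such a rule is deterministic.

A special case of part (a) is $J=\alpha=1$, with all devices active in the last slot of each day and none otherwise. It bounds the trade-off between $R$ full-gradient rounds and individual gradient queries.

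### C. Arbitrary Usage

For an interval $I$ of slots, let $k_I$ be the number of devices with no application in $I$. For $V>0$, define

$$\phi_V(I)=\begin{cases}3,&|I|=1,\\[2pt] \dfrac{3n}{k_I}+\dfrac{n^2V}{k_I^2},&|I|>1\text{ and }k_I\ge\max\{8,(nV)^{2/3}\},\\[6pt] \infty,&\text{otherwise.}\end{cases}$$

Let $\Phi(V)$ be the minimum of $\sum_I\phi_V(I)$ over all partitions of the horizon into intervals. It equals $\Phi_T$ in the dynamic program

$$\Phi_0=0,\qquad\Phi_t=\min_{0\le s<t}\big\{\Phi_s+\phi_V((s,t])\big\}.$$

**Theorem 2:** Let $n\ge8$. On every trace and for every $V>0$, an $\varepsilon$-accurate planned algorithm with budget $B$ satisfies

$$N/C_0<3+\Phi(V)+8B/V. \tag{7}$$

*Proof:* Take an optimal partition. Call the barrier with all devices and $m=8$ *basic*; its weight is below $3$. Start the sequence with one basic barrier, and append a segment for each interval $I$ in order.

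If $|I|=1$, the segment is one basic barrier. Otherwise, let $U$ be the set of the $k_I$ absent devices and put

$$m=\max\{8,\lceil(nV/k_I)^2\rceil\},\qquad b_I=\sum_{t\in I}b_t.$$

The condition on $k_I$ gives $m\le k_I$. The segment consists of $\lfloor8b_I/m\rfloor+1$ copies of $(U,m)$. Since $nV/k_I\le\sqrt m\le3+nV/k_I$, the weight $w$ of one copy satisfies $w\le\phi_V(I)$ and $w/m\le1/V$. The segment thus weighs at most $\phi_V(I)+8b_I/V$. The whole sequence weighs at most the right side of (7).

Suppose an execution passes the sequence. We show by induction that the last window of the segment of $I$ ends after $I$. The window preceding that segment ends no earlier than the first slot of $I$. This follows from the induction hypothesis or, for the first interval, from the initial barrier.

If $|I|=1$, the claim follows because the slots $t_j$ strictly increase. If $|I|>1$ and the claim failed, all windows of the segment would lie in $I$. They would contain more than $b_I$ runs of devices in $U$, all standalone, which violates the plan.

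For the last interval the claim contradicts $t_M\le T$. So no execution passes the sequence, and Lemma 1 shows that its weight exceeds $N/C_0$. □

## VI. Online Scheduling

We now design a scheduler that sees only the current applications. Two control rules share one gradient estimator. The first is for daily traces and the second is for arbitrary traces.

### A. Implementation

The server takes $K$ steps of length at most $r$, starting from $\theta_0=0$. Each device first runs once at $\theta_0$. For device $i$, the server keeps the index $c_i$ of its last *visit*, the index $a_i$ of its last full refresh, and two vectors $u_i,\tilde u_i$. Initially $c_i=a_i=0$, $u_i=\nabla f_i(\theta_0)$ and $\tilde u_i=0$.

When the current model is $\theta_k$, the *lag* of device $i$ is $\ell_i=k-c_i$. We write $Q(D)$ for the number of devices with $\ell_i\ge D$. A control rule specifies a step test, sampling probabilities $p(D)$ and a lag cap $D^*$. All coins are independent.

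**Algorithm 1: One slot with current model $\theta_k$.**

1. Visit every $i\in A_t$ with $\ell_i\ge1$.
2. If the step test fails, end the slot. This is a *waiting slot*.
3. Visit every device with $\ell_i=D^*$. These are *forced visits*.
4. Each device with $\ell_i\ge1$ runs with probability $p(\ell_i)$. If it runs, add $(\nabla f_i(\theta_k)-\nabla f_i(\theta_{k-1}))/p(\ell_i)$ to $\tilde u_i$.
5. Set $\hat g_k=\frac1n\sum_i(u_i+\tilde u_i)$ and $\theta_{k+1}=\theta_k-r\hat g_k/\|\hat g_k\|$, with no move if $\hat g_k=0$.

**Algorithm 2: Visit to device $i$.**

1. If $k-a_i\ge\sqrt n$, the device runs. Set $u_i=\nabla f_i(\theta_k)$ and $a_i=k$.
2. Otherwise it runs with probability $\pi=(k-c_i)/\sqrt n$. If it runs, add $(\nabla f_i(\theta_k)-\nabla f_i(\theta_{c_i}))/\pi$ to $u_i$.
3. In either case, set $c_i=k$ and $\tilde u_i=0$.

After $K$ steps the server outputs a uniformly random point among $\theta_0,\dots,\theta_{K-1}$. Each device makes at most one run per slot, with at most two gradient evaluations. Under both rules below, the lags and the step slots depend only on the trace, and not on the coins or the losses.

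### B. Illustration of Control Decisions

*Pacing Rule:* On the first day, each device makes its initial run during its first application. On every later day, the server steps in the first $s=\lceil K/(R-1)\rceil$ slots. The other parameters are:

- if $s=1$, then $p\equiv0$ and $D^*=\infty$;
- if $1<s\le\sqrt n$, then $p\equiv s/n$ and $D^*=\infty$;
- if $s>\sqrt n$, then $p\equiv1/\sqrt n$ and $D^*=\lceil\sqrt n\rceil$.

*Threshold Rule:* Let $n\ge9$ and $23/n\le V\le\sqrt n$. All initial runs take place in slot 1. Put $D^*=\lfloor n^{2/3}V^{-1/3}\rfloor$, so that $3\le D^*\le n$. The step test is

$$Q(D)\le\kappa(D):=n\max\Big\{\frac1D,\sqrt{\frac VD}\Big\}\quad\text{for all }1\le D\le D^*. \tag{8}$$

Set $p(D)=0$ for $D<1/V$, and $p(D)=\sqrt{VD}/n\le1$ for $1/V\le D\le D^*$.

The knob $V$ is, up to a logarithm, the number of standalone runs that the server will spend per step. Small lags are tolerated, larger lags are corrected by sampling, and the server waits when the correction would cost too much. At $V=\sqrt n$ we have $\kappa(D)\ge n$ for all $D\le D^*$, so it never waits. Unlike the average gap constraint of [1], test (8) constrains the whole distribution of the lags.

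### C. Convergence Analysis

Let $Q_k(D)$ denote the counts at line 4 of step $k$, and define

$$\Gamma_k=\frac1n\sum_{D:\,p(D)=0}Q_k(D)+\Big(1+\frac1{n^2}\sum_{D:\,p(D)>0}\frac{Q_k(D)}{p(D)}\Big)^{1/2},$$

where the sums run over $D\ge1$.

**Lemma 2:** Suppose the server completes $K$ steps with $\Gamma_k\le\Gamma$ for all $k$, and $r=\sqrt{\Delta/(3\Gamma LK)}$. Then

$$\mathbb E\|\nabla f(\hat\theta)\|\le\sqrt{12\,\Gamma L\Delta/K}. \tag{9}$$

Visits cause at most $2\sqrt nK$ runs in expectation.

*Proof:* Write $\nabla f_i(\theta_k)$ as the sum of three parts: $\nabla f_i(\theta_{a_i})$, the increments between consecutive visits from $a_i$ to $c_i$, and the $\ell_i$ one-step increments after $c_i$. The vector $u_i+\tilde u_i$ contains the first part exactly.

The one-step increments with $p(D)=0$ are omitted. Each has norm at most $Lr$, so together they contribute at most $(Lr/n)\sum_{p(D)=0}Q_k(D)$ to the error of $\hat g_k$.

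Every other increment $\delta$ contributes an error $(\xi/q-1)\delta/n$, where $\xi$ is a coin of mean $q$ and $\delta$ is determined before that coin is tossed. The set of such terms is fixed by the trace. They are therefore orthogonal martingale differences, and their second moments add.

The one-step increments contribute a second moment of at most $(Lr/n)^2\sum_{p(D)>0}Q_k(D)/p(D)$. An increment between visits that spans $l$ steps contributes at most

$$(Lrl/n)^2\cdot\sqrt n/l=(Lr/n)^2\sqrt n\,l.$$

For each device these spans sum to $c_i-a_i<\sqrt n$. Over all devices they contribute at most $(Lr)^2$. Hence

$$\mathbb E\|\hat g_k-\nabla f(\theta_k)\|\le\Gamma Lr.$$

By smoothness,

$$f(\theta_{k+1})\le f(\theta_k)-r\|\nabla f(\theta_k)\|+2r\|\hat g_k-\nabla f(\theta_k)\|+Lr^2/2 .$$

Summing over $k$ and using $\Gamma\ge1$ gives $\mathbb E\|\nabla f(\hat\theta)\|\le\Delta/(rK)+3\Gamma Lr$, which is (9).

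Finally, each device has at most $K/\sqrt n$ full refreshes. The probabilities $\pi$ of its other visits sum to at most $K/\sqrt n$. □

### D. Optimality of Control Decisions

We begin with daily usage.

**Theorem 3:** Let the trace satisfy Definition 2(i), and let $K=\lceil24N\rceil\le T-S$. The pacing rule with $\Gamma=2$ is $\varepsilon$-accurate. In expectation it makes at most $n+2\sqrt nK$ co-executed runs and at most

$$8K\min\{K/R,\sqrt n\} \tag{10}$$

standalone runs. It makes no standalone run if $R>K$.

*Proof:* The assumption $K\le(R-1)S$ gives $R\ge2$ and $s\le S$, so all steps are completed. Every device had an application on the previous day, so all lags are at most $2s-1$.

If $s=1$, then $\Gamma_k\le2$ and there is no standalone run. This is the case $R>K$.

If $1<s\le\sqrt n$, then $\Gamma_k\le\sqrt3$, and sampling costs at most $s$ expected runs per step.

If $s>\sqrt n$, the lags at line 4 are below $\sqrt n$, so $\Gamma_k\le\sqrt2$. Sampling and forced visits each cost at most $\sqrt nK$ expected runs.

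For $s\ge2$ we have $s\le2K/(R-1)\le4K/R$, which gives (10). Lemma 2 gives the accuracy and the number of co-executed runs. □

**Corollary 1:** Fix $J$ and $\alpha$. There are constants $c,C>0$ such that the following holds for $n\ge C$, $N\ge C\sqrt n$ and every daily trace with $T-S\ge\lceil24N\rceil$:

$$E^*=\begin{cases}\Theta\big(e_c\sqrt nN+e_b\min\{N^2/R,\sqrt nN\}\big),&R\le cN,\\[2pt] \Theta\big(e_c\sqrt nN\big),&R>\lceil24N\rceil.\end{cases}$$

An online algorithm attains both bounds. For $R\le cN$, the optimal energy of deterministic algorithms is $\Theta(e_bnN)$. All constants depend only on $J$ and $\alpha$.

*Proof:* Every run costs at least $e_c$, so (5) gives $E^*=\Omega(e_c\sqrt nN)$. Theorem 1(a) gives the second lower bound, and the larger of the two is at least half their sum. Theorem 3 gives the upper bounds. For deterministic algorithms, Theorem 1(b) is matched by $\lceil2N\rceil$ steps of gradient descent with all devices. □

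We now turn to arbitrary traces. The key point is that each waiting slot of the threshold rule exhibits an interval that the offline bound can use.

**Lemma 3:** Let $H=1+\ln n$. On every trace, the threshold rule has the following properties.

(a) $\Gamma_k\le2H$ at every step.

(b) It makes at most $n+7HVK$ standalone runs in expectation.

(c) If $\Phi(V)>19K$, it completes its $K$ steps by slot $T$.

*Proof:* (a) Forced visits only reduce the counts, so $Q_k(D)\le\kappa(D)$. For $D<1/V$ we have $\kappa(D)/n=1/D$. For $D\ge1/V$ we have $\kappa(D)/(n^2p(D))=1/D$. Since $D^*\le n$, we get $\Gamma_k\le H+\sqrt{1+H}\le2H$.

(b) With $p(0)=0$, the expected number of sampled devices at step $k$ is

$$\sum_{D\ge1}Q_k(D)\big(p(D)-p(D-1)\big).$$

The term with $D=\lceil1/V\rceil$ is at most $V$, and each later term is at most $V/D$. The sum is thus at most $HV$.

A device that receives a forced visit had lag at least $\lceil D^*/2\rceil$ at the tests of its last $\lfloor D^*/2\rfloor+1$ steps. Different forced visits to one device use disjoint sets of steps. Put $x=n^{2/3}V^{-1/3}$, so that $D^*/2\ge x/4$. By (8), the number of forced visits is at most

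$$K\,\frac{\kappa(x/4)}{x/4}=K\max\{16n^{-1/3}V^{2/3},\,8V\}\le16VK.$$

Adding the initial runs and using $H\ge3$ proves (b).

(c) Suppose only $K'<K$ steps are made by slot $T$. Consider a waiting slot $t$ with current model $\theta_k$. For some $D\le D^*$, more than $\kappa(D)$ devices have lag at least $D$. Here $D\ge2$, because $\kappa(1)\ge n$.

Let $I_t$ be the interval from the first slot with current model $\theta_{k-D+1}$ through slot $t$. None of these devices has an application in $I_t$, since that would have caused a visit. The interval contains exactly $D-1\ge D/2$ step slots.

Every subinterval $I$ of $I_t$ satisfies

$$k_I>\kappa(D)\ge n\sqrt{V/D^*}\ge(nV)^{2/3}>8.$$

The inequality $k_I>\kappa(D)$ also gives $n/k_I\le D$ and $n^2V/k_I^2\le D$. Therefore $\phi_V(I)\le4D$.

Choose a minimal subfamily of the intervals $I_t$ that covers all waiting slots. By minimality, no slot belongs to more than two of them. Their values of $D$ therefore sum to at most $4K'$. Trim them to disjoint intervals with the same union, and make each remaining slot a singleton. The remaining slots are step slots or slot 1, so there are at most $K'+1$. This partition gives

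$$\Phi(V)\le16K'+3(K'+1)\le19K,$$

which proves (c). □

**Theorem 4:** Let $n\ge9$ and $N\ge44C_0$, and fix any trace. Suppose some planned algorithm with budget $B$ is $\varepsilon$-accurate on it. Run the threshold rule with $\Gamma=2H$ and

$$K=\Big\lfloor\frac N{44C_0}\Big\rfloor,\qquad V=\min\Big\{\sqrt n,\ \max\Big\{\frac{23}n,\frac{16C_0B}N\Big\}\Big\}.$$

Then it finishes by slot $T$, and on every instance

$$\mathbb E\|\nabla f(\hat\theta)\|=O(\varepsilon\sqrt{\log n}).$$

In expectation it makes $n+O((B+N/n)\log n)$ standalone runs and $n+O(\sqrt nN)$ co-executed runs. It needs no knowledge of $T$ or of future applications.

*Proof:* If $V<\sqrt n$, then $8B/V\le N/(2C_0)$. Theorem 2 gives

$$\Phi(V)>N/(2C_0)-3\ge22K-3\ge19K,$$

so the rule finishes by Lemma 3(c).

If $V=\sqrt n$, the rule never waits and needs $K+1$ slots. Since $\Phi\le3T$ for every value of its argument, letting that argument tend to infinity in (7) gives $N/C_0\le3(T+1)$. Hence $T\ge K+1$.

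The accuracy and the number of co-executed runs follow from Lemmas 2 and 3(a), with $K\ge N/(88C_0)$. The number of standalone runs follows from Lemma 3(b), because $VK\le B+N/n$. □

## VII. Discussion

*The scope of the offline benchmark:* Theorem 1(a) holds for all algorithms, but Theorems 2 and 4 compare only against planned ones. An algorithm that spends its budget at a random time might reach a barrier before the interval for which it was designed. We do not know whether this helps on some irregular traces, or whether the logarithms in Theorem 4 are necessary. For daily traces with $cN<R\le\lceil24N\rceil$, we show only that $O(N)$ standalone runs suffice.

*The relation between data and usage:* Our hard instances depend on which users are away together. This represents populations in which habits and data are correlated, for example through time zones. If the data are independent of usage, co-executed runs resemble random samples, and fewer standalone runs may suffice.

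*The system model:* We assume runs of equal length, two energy prices and exact local gradients, and we do not model foreground slowdown. The results give orders of growth and do not predict percentage savings on a particular phone. Our schedulers send the model when a run begins, whereas devices in [1] download it before waiting. They also store two vectors per device and observe application status at the server. The lower bounds permit all of these features, so they also apply to protocols without them.

## VIII. Conclusion

We studied how far application co-execution can reduce the worst-case energy of smooth nonconvex federated learning. Under daily usage with $R\le cN$ days and enough slots, the optimal number of standalone runs is $\Theta(\min\{N^2/R,\sqrt nN\})$. Knowledge of future applications improves this by at most a constant factor, while deterministic methods lose a factor of at least order $\sqrt n$. On arbitrary traces, a threshold test on the lag distribution competes with every planned offline algorithm, up to the logarithmic and additive losses of Theorem 4.
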